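# Decomposition Algorithms for Semidefinite Optimization: Rank 2k+2 Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract**

We carry the decomposition method, together with its convergence rates, from polytopes to spectrahedra. The task is to minimize a smooth convex function plus a convex trace function over symmetric $(m\times m)$-matrices, subject to $k$ linear equations and $0\preceq X\preceq \mathrm{Id}$. At every feasible point, some feasible update of rank at most $2k+2$ achieves a fraction $1/m$ of the progress that a first-order model promises for an unrestricted update. This is the fraction that List and Simon obtained for vectors, and it needs no regularity assumption. It leads to $O(m^2/\varepsilon)$ iterations in general and to $O(m\kappa\log(1/\varepsilon))$ iterations under quadratic growth, where the condition number $\kappa$ involves only the curvature along low-rank directions. The number $2k+2$ is exact for every $k$: with rank $2k+1$, reducing the error by a constant factor can take arbitrarily many steps, even for a linear cost function. The upper bound rests on a decomposition of the difference of two symmetric matrices into $m$ pieces of rank at most two, along which every convex trace function can be bounded as if it were separable.

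In the absence of the trace term, and under Slater's condition, we find an update of the same quality, up to a constant factor, with $k^3$ times polylogarithmically many extreme eigenvector computations. If moreover the trace is fixed and the optimal solutions have low rank, we obtain linear convergence under quadratic growth with feasible low-rank iterates and an iteration bound independent of $m$.

**Keywords:** Semidefinite Optimization, Decomposition Algorithms, Low-Rank Updates, Rate Certifying Sets

## 1. Introduction

Kernel learning, metric learning, covariance estimation and convex relaxations of principal component analysis lead to convex programs whose unknown is a symmetric matrix. The matrix has to satisfy some linear equations, and its eigenvalues are bounded or penalized. We refer to such problems as Convex Semidefinite Optimization (CSO). Their restriction to diagonal matrices contains the quadratic programs of support vector machines.

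For support vector machines, the standard remedy for large instances is decomposition (Osuna et al., 1997; Platt, 1998). One keeps a feasible solution and repeatedly re-optimizes a few of its coordinates. For a matrix, the natural counterpart is to re-optimize its restriction to a subspace of small dimension. Such an update has low rank, so it is cheap to store and to apply, and the subproblem has few variables. However, the feasible region now has a curved boundary. Low-rank steps that respect this boundary and all equations might be forced to be extremely short. We determine the rank at which this ceases to happen.

**Results and their relation to earlier work:** Extending the rate certifying pairs of Hush and Scovel (2003), List and Simon (2007) proved that, with $m$ bounded variables and $k$ equations, some $k+1$ variables account for a fraction $1/m$ of the linearized optimality gap. Tseng and Yun (2009) obtained a version with a quadratic model and a separable convex term. For $k=1$, Ramesh et al. (2023) give explicit linear rates. These arguments split a feasible direction into sign-compatible pieces in the sense of Rockafellar (1969), which is a polyhedral technique. We prove the following for matrices.

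- A subspace of dimension $2k+2$ accounts for the same fraction $1/m$, for every instance of CSO. The rates of the polyhedral theory follow. They do not depend on the equations, on eigenvalue gaps, or on strict complementarity.
- In dimension $2k+1$, no positive fraction depending only on $m$ and $k$ can be guaranteed.
- Without the trace term and under Slater's condition, a suitable subspace can be found from extreme eigenvectors, without projecting onto the feasible region.
- For such instances with fixed trace, quadratic growth and low-rank solutions, the iteration bound and the rank of the iterates can be made independent of $m$.

The closest work on matrices concerns the set $\{X\succeq0:\operatorname{tr}X=1\}$. There, the Frank–Wolfe method needs $O(1/\varepsilon)$ eigenvector computations (Hazan, 2008). Block variants converge linearly if the rank of an update is at least that of the solution (Allen-Zhu et al., 2017). Garber (2025) obtained linear convergence from rank-one computations under quadratic growth and strict complementarity. Garber (2026) removed the latter assumption, using logarithmically many eigenvectors per iteration; see also Qi et al. (2026). We do not claim an improvement for this particular set. Our subject is the presence of arbitrary equations, two-sided eigenvalue bounds and trace functions.

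General equations are usually dualized, so that feasibility is reached only in the limit. This gives sublinear rates (Yurtsever et al., 2019), or linear rates under strict complementarity (Ding and Grimmer, 2023). The row-by-row method (Wen et al., 2012) and the Mixing method (Wang et al., 2017) make rank-two updates in a fixed basis and preserve diagonal constraints. Tang and Toh (2023) maintain feasibility by working on a non-convex factorization. We know of no earlier method for general equations that combines feasible updates of bounded rank with a global linear rate.

## 2. Preliminaries

Section 2.1 defines the problem and the class of algorithms. Section 2.2 recalls the polyhedral result and explains why its proof does not apply to matrices.

### 2.1 Notations and Basic Facts

The space $\mathbb S^m$ of real symmetric $(m\times m)$-matrices carries the inner product $\langle X,Y\rangle=\operatorname{tr}XY$ and the Frobenius norm $\|\cdot\|$. The *matrix box* is
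$$\mathbb B=\{X\in\mathbb S^m:\ 0\preceq X\preceq \mathrm{Id}\}.$$
For a scalar $s$, we write $X-s$ for $X-s\,\mathrm{Id}$.

**Definition 1 (CSO)** *An instance of CSO is given by*
$$\min_X\ F(X)=f(X)+\operatorname{tr}h(X)\quad\text{s.t.}\quad A(X)=b,\ X\in\mathbb B,$$
*where*

- *$f$ is convex and differentiable on a neighborhood of $\mathbb B$,*
- *$h:[0,1]\to\mathbb R$ is convex and continuous, and is applied to the eigenvalues of $X$,*
- *$A:\mathbb S^m\to\mathbb R^k$ is linear, and a feasible solution exists.*

An affine substitution turns any bounded interval for the eigenvalues into $[0,1]$. Thus CSO covers every semidefinite program in standard form with a compact feasible region, as well as nuclear norm and entropy penalties on such regions.

For a unit vector $w$ and $X\in\mathbb B$, Jensen's inequality gives $h(w^\top Xw)\le w^\top h(X)w$. Let $U$ have orthonormal columns, and sum this inequality over the vectors $Uw_j$, where $(w_j)$ is an orthonormal eigenbasis of $U^\top XU$. We obtain the classical inequality
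$$\operatorname{tr}h(U^\top XU)\le\operatorname{tr}\big(U^\top h(X)U\big).\tag{1}$$
We also use the standard fact that $X\mapsto\operatorname{tr}h(X)$ is convex.

A *decomposition algorithm for CSO* starts from a feasible solution. In each iteration it selects a *working space* $V\subseteq\mathbb R^m$. It then replaces the current solution $X$ by a best feasible $Z$ with $\operatorname{range}(Z-X)\subseteq V$. In an orthonormal basis adapted to $V$, only the upper left block changes, and the constraint $Z\in\mathbb B$ reads
$$X_{12}X_{22}^{+}X_{21}\ \preceq\ Z_{11}\ \preceq\ \mathrm{Id}-X_{12}(\mathrm{Id}-X_{22})^{+}X_{21},$$
where $^+$ denotes the pseudo-inverse. So the unknown of the subproblem is a matrix of order $\dim V$.

**Notational Conventions:**

- $X^n$ is the solution after $n$ iterations, $F^*$ is the optimal value, and $\Delta_n=F(X^n)-F^*$. We assume $0<\varepsilon<\Delta_0$.
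- $S$ is the diameter of the feasible region. Note that $S^2\le m$.
- $L_{max}\ge0$ is a constant such that, for all feasible $X,Z$ with $\operatorname{rank}(Z-X)\le 2k+2$,
$$f(Z)\le f(X)+\langle\nabla f(X),Z-X\rangle+\tfrac12L_{max}\|Z-X\|^2.\tag{2}$$
It can be smaller than the Lipschitz constant of $\nabla f$ by a factor $m/(2k+2)$.
- The instance has *quadratic growth* if there is a $\mu>0$ such that $F(X)-F^*\ge\frac\mu2d(X)^2$ for all feasible $X$. Here $d(X)$ is the distance to the set of optimal solutions. We then set $\kappa=\max\{1,L_{max}/\mu\}$.
- The equations are *$\rho$-regular*, for $0<\rho\le1$, if $A$ has operator norm at most $1$ and $A(\mathbb B)$ contains the Euclidean ball of radius $\rho$ around $b$. After scaling, independent equations satisfying Slater's condition are $\rho$-regular for some $\rho$. This parameter will affect only the cost of selecting $V$, and only logarithmically.

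### 2.2 Rate Certifying Sets

Consider a convex quadratic $f$ on $\{x\in\mathbb R^m:Ax=b,\ l\le x\le r\}$, with $k$ equations. Let $\sigma(x)$ be the maximum of $\nabla f(x)^\top(x-y)$ over all feasible $y$. Let $\sigma(x|I)$ be the maximum over those $y$ that agree with $x$ outside $I$.

**Theorem 2 (List and Simon, 2007)** *For every feasible $x$ there is a set $I$ with $|I|\le k+1$ and $\sigma(x|I)\ge\sigma(x)/m$. It can be read off an optimal basic solution of a linear program with $k+1$ equations.*

The underlying fact is that any coordinate of $x$ can be replaced by that of $y$ without leaving the box. For matrices, take $X=uu^\top$ and $Y=vv^\top$, where the unit vectors $u,v$ enclose a small positive angle. If we split $Y-X$ along its eigenvectors, no positive multiple of the negative piece can be added to $X$ within $\mathbb B$. If we split it into $vv^\top$ and $-uu^\top$, the pieces are far longer than their sum, and the first one violates the upper bound. A different decomposition is needed.

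## 3. Rate Certifying Spaces and the Main Theorem

The main theorem is stated in Section 3.1 and proved in Sections 3.2 to 3.5. Section 3.6 treats instances with optimal solutions of low rank.

### 3.1 Rate Certifying Spaces

Fix a feasible $X$ and a parameter $L\ge0$, and put $G=\nabla f(X)$. The *predicted gain* of $Y\in\mathbb B$ is
$$g(Y)=\langle G,X-Y\rangle+\operatorname{tr}h(X)-\operatorname{tr}h(Y)-\tfrac L2\|Y-X\|^2 .$$
We define
$$\sigma_L(X|V)=\max\{g(Y):\ Y\text{ feasible},\ \operatorname{range}(Y-X)\subseteq V\},\qquad \sigma_L(X)=\sigma_L(X|\mathbb R^m).$$
The case $L=0$, $h=0$ corresponds to Theorem 2. The general case corresponds to the model of Tseng and Yun (2009).

For $0<\alpha\le 1$, a decomposition algorithm is *$\alpha$-rate certifying* if, as long as $\Delta_n>\varepsilon$, its working space satisfies
$$\dim V\le2k+2\quad\text{and}\quad\sigma_{L_{max}}(X^n|V)\ge\alpha\,\sigma_{L_{max}}(X^n).$$

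**Theorem 3**

1. *For every instance of CSO, every feasible $X$ and every $L\ge0$, there is a space $V$ with*
$$\dim V\le2k+2\quad\text{and}\quad\sigma_L(X|V)\ge\frac1m\,\sigma_L(X).$$

2. *An $\alpha$-rate certifying algorithm is within $\varepsilon$ of optimality after*
$$\left\lceil\frac{2L_{max}S^2}{\alpha\varepsilon}+\frac2\alpha\ln\frac{\Delta_0}\varepsilon\right\rceil$$
*iterations. Under quadratic growth, $\lceil(4\kappa/\alpha)\ln(\Delta_0/\varepsilon)\rceil$ iterations suffice.*

3. *Let $h=0$, let the equations be $\rho$-regular, and let a feasible $X$ be given with its spectral decomposition. For $0<\eta\le1$, put $\Lambda=\log_2\big(4m(1+\|G\|+L)/(\rho\eta)\big)$. With $O((k+1)^3\Lambda^3)$ extreme eigenvector computations and one linear program of size polynomial in $k$ and $\Lambda$, one finds a space $V$ such that*
$$\sigma_L(X|V)\ge\frac{g(Y)}{32N}-\eta\tag{3}$$
*for all feasible $Y$ and all $N\ge\max\{1,\operatorname{rank}(X+Y)\}$. Moreover,*
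$$\dim V\le\min\big\{2k+2,\ O(\sqrt{k+1}\,\Lambda)\big\},\qquad\dim(V+\operatorname{range}X)\le\operatorname{rank}X+k+1 .$$

4. *Let $k\ge0$, $m\ge2k+2$ and $0<\theta\le1/2$. There are an instance with $h=0$, a feasible $X^0$ and an $\varepsilon\ge\Delta_0/10$ with the following property. Every sequence of feasible solutions that starts at $X^0$, never increases the cost, and satisfies $\operatorname{rank}(X^{n+1}-X^n)\le2k+1$ needs at least*
$$\frac1{40(k+1)^2\,\theta}$$
*steps to come within $\varepsilon$ of optimality. The cost function can be chosen affine, or quadratic with the identity as its Hessian.*

We add some comments. Statements 1 and 2 give the bounds
$$\left\lceil\frac{2m^2L_{max}}{\varepsilon}+2m\ln\frac{\Delta_0}{\varepsilon}\right\rceil\qquad\text{and}\qquad\left\lceil4m\kappa\ln\frac{\Delta_0}{\varepsilon}\right\rceil .$$
On the instances of Statement 4, rank $2k+2$ therefore needs at most $10m$ iterations, whereas rank $2k+1$ needs arbitrarily many. For fixed $k$, the fraction $1/m$ has the right order: if $A=0$, $h=0$, $f(Y)=-\operatorname{tr}Y$ and $X=0$, then $\sigma_0(X|V)=\dim V$.

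For general $h$, the space in Statement 1 is computed from a maximizer of the concave function $g$ by one spectral decomposition and one linear program. Statement 3 avoids this maximization and yields a $1/(64m)$-rate certifying algorithm (see Section 3.3). As is customary for Frank–Wolfe methods, we use exact arithmetic and count an extreme eigenvector as one operation. The matrices in question can be applied to a vector using products with $G$, with the constraint matrices, and with functions of $X$.

The bound $O(\sqrt{k+1}\,\Lambda)$ is useful when $k$ is comparable to $m$. It is consistent with Statement 4, where the accuracy is exponentially small in $k$ relative to the gradient.

### 3.2 Proof of the 1st Statement in Theorem 3

The right substitute for the coordinate axes is an eigenbasis of the *sum* $X+Y$.

**Lemma 4** *Let $X,Y\in\mathbb B$, let $u_1,\dots,u_m$ be an orthonormal eigenbasis of $X+Y$, and put*
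$$D_i=\tfrac12\big((Y-X)u_iu_i^\top+u_iu_i^\top(Y-X)\big).$$
*Then $\operatorname{rank}D_i\le2$ and $\sum_iD_i=Y-X$. For every $t\in[0,1]^m$, the matrix $Z(t)=X+\sum_it_iD_i$ lies in $\mathbb B$. Every continuous convex $\varphi:[0,1]\to\mathbb R$ satisfies*
$$\operatorname{tr}\varphi(Z(t))\le\operatorname{tr}\varphi(X)+\sum_{i=1}^mt_i\,u_i^\top\big(\varphi(Y)-\varphi(X)\big)u_i .\tag{4}$$

**Proof** The first two claims are immediate. Write all matrices in the basis $(u_i)$. Since $X+Y$ is diagonal, $Y_{ij}=-X_{ij}$ for $i\ne j$. The matrix $D_i$ vanishes outside row and column $i$. Its $(i,i)$-entry is $Y_{ii}-X_{ii}$, and its $(i,j)$-entry for $j\neq i$ is $\frac12(Y_{ij}-X_{ij})=-X_{ij}$. Hence
$$Z(t)_{ii}=(1-t_i)X_{ii}+t_iY_{ii},\qquad Z(t)_{ij}=(1-t_i-t_j)X_{ij}\quad(i\ne j).$$
Suppose that $t$ is the indicator vector of a set $I$ with complement $\bar I$. These formulas then say that
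$$Z(t)=\begin{pmatrix}Y_{I,I}&0\\0&X_{\bar I,\bar I}\end{pmatrix}.$$
The eigenvalues of both blocks lie in $[0,1]$, so $Z(t)\in\mathbb B$. Applying (1) to both blocks gives
$$\operatorname{tr}\varphi(Z(t))\le\sum_{i\in I}\varphi(Y)_{ii}+\sum_{i\in\bar I}\varphi(X)_{ii},$$
which is (4). A general $t$ is a convex combination of indicator vectors. The claims extend to it because $\mathbb B$ and $\operatorname{tr}\varphi$ are convex, while $Z(t)$ and the right-hand side of (4) are affine in $t$. ∎

We can now apply the basic-solution argument of List and Simon. Let $Y$ be feasible with $g(Y)=\sigma_L(X)$, and set $\varphi(x)=h(x)+Lx^2/2$. Expanding the square in the definition of $g$ yields
$$g(Z)=\langle LX-G,Z-X\rangle+\operatorname{tr}\varphi(X)-\operatorname{tr}\varphi(Z).$$
By Lemma 4, we have $g(Z(t))\ge\sum_ic_it_i$, where
$$c_i=\langle LX-G,D_i\rangle-u_i^\top\big(\varphi(Y)-\varphi(X)\big)u_i,\qquad\sum_ic_i=g(Y).$$
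Consider the linear program
$$\max_t\sum_ic_it_i\quad\text{s.t.}\quad\sum_it_iA(D_i)=0,\quad\sum_it_i=1,\quad t\ge0 .$$
Since $A(Y-X)=0$, the vector $(1/m,\dots,1/m)$ is feasible and has value $g(Y)/m$. An optimal basic solution $t$ has at most $k+1$ non-zero components. So $Z(t)$ is feasible, $g(Z(t))\ge\sigma_L(X)/m$, and $V=\operatorname{range}(Z(t)-X)$ has dimension at most $2k+2$. ∎

If $X$ and $Y$ are diagonal, we may use the standard basis. Each $D_i$ then has rank at most one, and the argument gives the set of size $k+1$ from Theorem 2.

### 3.3 Proof of the 2nd Statement in Theorem 3

This part follows the pattern of Dunn (1979) and List and Simon (2007). Let $L=L_{max}$, $X=X^n$, $\Delta=\Delta_n>\varepsilon$ and $d=d(X)$. Let $X^*$ be a nearest optimal solution. By (2), the next iteration lowers the cost by at least $\sigma_L(X|V)\ge\alpha\sigma_L(X)$.

For $Y=X+\lambda(X^*-X)$ with $0\le\lambda\le1$, convexity gives $g(Y)\ge\lambda\Delta-\lambda^2Ld^2/2$. Choose $\lambda=\min\{1,\Delta/(Ld^2)\}$, reading a fraction with denominator zero as $\infty$. Then
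$$\sigma_L(X)\ge g(Y)\ge\min\Big\{\frac\Delta2,\ \frac{\Delta^2}{2Ld^2}\Big\}.\tag{5}$$

Under quadratic growth we have $d^2\le2\Delta/\mu$, so the minimum in (5) is at least $\Delta/(4\kappa)$. Thus $\Delta_{n+1}\le(1-\alpha/(4\kappa))\Delta_n$, which proves the second bound.

In general we use $d\le S$. Every iteration with $\Delta_{n+1}>\varepsilon$ then satisfies
$$\Delta_{n+1}\le\Big(1-\frac\alpha2\Big)\Delta_n\qquad\text{or}\qquad\frac1{\Delta_{n+1}}-\frac1{\Delta_n}\ge\frac{\Delta_n-\Delta_{n+1}}{\Delta_n^2}\ge\frac\alpha{2LS^2}.$$
The sequence $(\Delta_n)$ is non-increasing. While it stays above $\varepsilon$, the first case occurs fewer than $(2/\alpha)\ln(\Delta_0/\varepsilon)$ times, and the second at most $2LS^2/(\alpha\varepsilon)$ times. This proves the first bound. ∎

For later use, put
$$\varepsilon'=\min\Big\{\frac\varepsilon2,\ \frac{\varepsilon^2}{2L_{max}m}\Big\},\qquad\eta=\min\Big\{1,\ \frac{\varepsilon'}{64m}\Big\}.\tag{6}$$
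The minimum in (5) is at least $\varepsilon'$. With this $\eta$ and $N=m$, inequality (3) therefore implies $\sigma_L(X|V)\ge\sigma_L(X)/(64m)$.

### 3.4 Proof of the 3rd Statement in Theorem 3

We begin with an outline. If $u_i$ belongs to the eigenvalue $s$ of $(X+Y)/2$, the piece $D_i$ in Lemma 4 equals
$$(s-X)u_iu_i^\top+u_iu_i^\top(s-X).$$
This expression does not mention $Y$, and it is linear in $u_iu_i^\top$. For fixed $s$, the search for a good piece is thus an eigenvector problem. We round the spectrum of $X$ so that few values of $s$ suffice. This produces an auxiliary semidefinite program with $k+1$ constraints, which we solve through its dual. We prove (3) with $3\eta$ in place of $\eta$, which is enough.

**Rounding.** Let $\tau=2^{-J}$, where $J\ge2$ is fixed below, and put
$$\Gamma_0=\{0,1\}\cup\{2^{-j},\,1-2^{-j}:1\le j\le J\},$$
$$\Gamma=\{\gamma,\ \gamma\pm2^{-j}:\ \gamma\in\Gamma_0,\ 1\le j\le J\}\cap[\tau,1-\tau].$$
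Then $|\Gamma|\le(2J+1)^2$.

Let $\hat X$ result from $X$ by rounding each eigenvalue to $\Gamma_0$, downwards if it is at most $1/2$ and upwards otherwise. Let $\tilde X$ result from carrying out only those roundings that end at $0$ or $1$. The ranges of both matrices lie in $\operatorname{range}X$. Checking one eigenvalue at a time shows that
$$\hat X\preceq2X,\qquad \mathrm{Id}-\hat X\preceq2(\mathrm{Id}-X),\tag{7}$$
$$\tilde X\preceq2\hat X,\qquad \mathrm{Id}-\tilde X\preceq2(\mathrm{Id}-\hat X),\qquad\|X-\tilde X\|\le\tau\sqrt m.\tag{8}$$

For $s\in[0,1]$, let $s'$ be the nearest point of $[\tau,1-\tau]$. Let $s^-\le s'\le s^+$ be the closest points of $\Gamma$ on either side, so that $s^\pm=s'$ if $s'\in\Gamma$. We claim that
$$s^\pm\ge\frac s2,\qquad1-s^\pm\ge\frac{1-s}2,\qquad|s^\pm-s|\le\max\{\tau,\operatorname{dist}(s,\Gamma_0)\}.\tag{9}$$
This is clear if $s'\ne s$, because $\tau,1-\tau\in\Gamma$. Suppose that $s'=s$. The first two inequalities hold because $\Gamma$ contains all points $2^{-j}$ and $1-2^{-j}$ with $1\le j\le J$. For the third, let $\gamma\in\Gamma_0$ be nearest to $s$. For a suitable sign, $s$ lies between two consecutive members of the sequence $\gamma,\gamma\pm\tau,\gamma\pm2\tau,\gamma\pm4\tau,\dots,\gamma\pm\frac12$. Their distance is at most $\max\{\tau,|s-\gamma|\}$. A member outside $[\tau,1-\tau]$ can be replaced by the adjacent endpoint of that interval.

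**The auxiliary program.** For $s\in\Gamma$, let
$$W_s=\frac{\hat X}s+\frac{\mathrm{Id}-\hat X}{1-s}\ \succeq\ \mathrm{Id}.$$
Let $\mathcal T$ be the set of tuples $T=(T_s)_{s\in\Gamma}$ of positive semi-definite matrices with $\sum_s\langle W_s,T_s\rangle\le1$. This constraint plays the role of the aggregated box-constraint of List and Simon. Define the linear maps
$$D(T)=\sum_s\big((s-\hat X)T_s+T_s(s-\hat X)\big),$$
$$w(T)=-\langle G,D(T)\rangle-2L\sum_s\big\langle(\hat X-s)^2,T_s\big\rangle .$$
The auxiliary program maximizes $w(T)$ over $T\in\mathcal T$ subject to $A(D(T))=0$.

An *atom* is either the zero tuple or a tuple whose only non-zero member is $T_s=vv^\top$ with $v^\top W_sv=1$. The set $\mathcal T$ is the convex hull of the atoms.

**Lemma 5** *Every $T\in\mathcal T$ satisfies $X+D(T)\in\mathbb B$, $\ \|D(T)\|\le2$, and $g(X+D(T))\ge w(T)$.*

**Proof** By convexity, it suffices to treat a non-zero atom. Write $D=D(T)$. From $v^\top W_sv=1$ we get $\|v\|\le1$ and $v^\top\hat Xv\le s$. Therefore
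$$\hat X+2D=(\mathrm{Id}-2vv^\top)\hat X(\mathrm{Id}-2vv^\top)+4(s-v^\top\hat Xv)\,vv^\top\succeq0 .$$
By (7), $X+D=(X-\frac12\hat X)+\frac12(\hat X+2D)\succeq0$. Replacing $X,\hat X,s$ by $\mathrm{Id}-X,\mathrm{Id}-\hat X,1-s$ preserves $W_s$ and turns $D$ into $-D$. This gives $X+D\preceq \mathrm{Id}$. Finally, $\|D\|\le2\|(\hat X-s)v\|\le2$, which implies the other two claims. ∎

Put $M=1+m(\|G\|+L)$. Then $|g(Y)|\le M$ on $\mathbb B$, and $w(T)\le2M$ on $\mathcal T$.

**Lemma 6** *Let $Y\in\mathbb B$ and $N\ge\max\{1,\operatorname{rank}(X+Y)\}$. There is a $T\in\mathcal T$ with*
$$\Big\|D(T)-\frac{Y-X}{32N}\Big\|\le\tau\sqrt m\qquad\text{and}\qquad w(T)\ge\frac{g(Y)}{32N}-\tau M .$$

**Proof** Let $B=(Y-\tilde X)/8$ and $C=\hat X+B$. By (8), we have $\hat X+2B\in\mathbb B$. Since $C$ is the midpoint of $\hat X$ and $\hat X+2B$,
$$0\preceq\hat X\preceq2C,\qquad0\preceq \mathrm{Id}-\hat X\preceq2(\mathrm{Id}-C).\tag{10}$$
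Let $(u_i)$ be an orthonormal eigenbasis of $C$, with eigenvalues $s_i\in[0,1]$. Then $(s_i-\hat X)u_i=Bu_i$.

If $s_i=0$, then $\hat Xu_i=0$ by (10), and hence $Bu_i=0$. We discard these indices. At most $N$ remain, because the range of $C$ lies in $\operatorname{range}X+\operatorname{range}Y=\operatorname{range}(X+Y)$.

Put $\delta_i=\|Bu_i\|$, so that $\sum_i\delta_i^2=\|B\|^2$. The spectrum of $\hat X$ lies in $\Gamma_0$, so $\delta_i\ge\operatorname{dist}(s_i,\Gamma_0)$. For $s\in\{s_i^-,s_i^+\}$, (9) and (10) now give
$$u_i^\top W_su_i\le\frac{2s_i}s+\frac{2(1-s_i)}{1-s}\le8,\qquad\|(\hat X-s)u_i\|^2\le4(\delta_i^2+\tau^2).\tag{11}$$

Write $s_i'=p_is_i^-+(1-p_i)s_i^+$ with $p_i\in[0,1]$. Starting from $T=0$, add $p_iu_iu_i^\top/(8N)$ to $T_{s_i^-}$ and $(1-p_i)u_iu_i^\top/(8N)$ to $T_{s_i^+}$, for each remaining $i$. By (11), $T\in\mathcal T$. Moreover,
$$8N\,D(T)=2B+2\sum_i(s_i'-s_i)u_iu_i^\top .$$
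By (8), this is within $3\tau\sqrt m$ of $(Y-X)/4$, which proves the first inequality.

For the second, note that $\|Y-\tilde X\|^2\le\|Y-X\|^2+3\tau m$. Together with (11) and $\tau\le1/4$, this yields
$$2L\sum_s\big\langle(\hat X-s)^2,T_s\big\rangle\le\frac{L(\|B\|^2+\tau^2m)}N\le\frac{L\|Y-X\|^2}{64N}+\tau Lm .$$
The first inequality gives $-\langle G,D(T)\rangle\ge\langle G,X-Y\rangle/(32N)-\tau\sqrt m\,\|G\|$. Combining the two estimates completes the proof. ∎

**Solving the auxiliary program.** For $y\in\mathbb R^k$, let
$$\psi(y)=\max_{T\in\mathcal T}\ \big(w(T)-y^\top A(D(T))\big).$$
Put $G_y=G+A^*(y)$, where $A^*$ is the adjoint of $A$. Then $\psi(y)$ is the maximum of $0$ and the largest eigenvalues of the matrices
$$W_s^{-1/2}\Big(G_y(\hat X-s)+(\hat X-s)G_y-2L(\hat X-s)^2\Big)W_s^{-1/2},\qquad s\in\Gamma .$$
So $|\Gamma|$ extreme eigenvector computations provide $\psi(y)$, a maximizing atom $T$, and the subgradient $-A(D(T))$.

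We fix the parameters
$$\beta=\frac\eta M,\qquad\xi=\frac{\beta\rho}{32m},\qquad K=\frac{5M\sqrt k}\xi,$$
and take the least $J\ge2$ with $\tau(M+K\sqrt m)\le\eta$. Regularity implies $k\le m^2$, so $J=O(\Lambda)$. If $k=0$, one evaluation of $\psi$ solves the auxiliary program, and (3) follows from Lemmas 5 and 6.

Now let $k\ge1$. The equations must hold exactly, whereas the dual can be solved only approximately. We therefore aim at $2k$ right-hand sides that surround the origin, namely $z=\pm\xi e_j$ for $j=1,\dots,k$. For each of them, put
$$\pi_z(T)=w(T)-K\|A(D(T))-z\| .$$
By regularity, there is a $Y'\in\mathbb B$ with $A(Y'-X)=\rho z/\xi$. Let $Y$ be feasible. Apply Lemma 6 to $(Y,N)$ and to $(Y',m)$, and mix the two tuples with weights $1-\beta$ and $\beta$. The mixture $T$ satisfies
$$\|A(D(T))-z\|\le\tau\sqrt m,\qquad w(T)\ge \frac{g(Y)}{32N}-\beta M-\tau M .$$
Consequently,
$$\max_{T\in\mathcal T}\pi_z(T)\ge\frac{g(Y)}{32N}-2\eta .\tag{12}$$

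We recall the guarantee of the ellipsoid method (Bubeck, 2015, Theorem 2.4), with bisection taking its place for $k=1$. Let a convex function on a ball in $\mathbb R^k$ be bounded in absolute value by $c\geq\eta$. The method makes $O(k^2\log(2c/\eta))$ deterministic queries for a value and a subgradient. The least value it sees exceeds the minimum by at most $\eta$.

Run the method on $\psi(y)+y^\top z$ over $\|y\|\le K$, with $c=2M+3K$. We recover a primal solution in the usual way (Grötschel et al., 1988). Let $\mathcal T_z$ be the convex hull of $0$ and the atoms returned during the run. Define $\psi_z$ like $\psi$, with $\mathcal T_z$ in place of $\mathcal T$. All answers given during the run are also correct for $\psi_z(y)+y^\top z$, so the guarantee applies to this function as well. With the minimax theorem, we get
$$\max_{\mathcal T_z}\pi_z=\min_{\|y\|\le K}\big(\psi_z(y)+y^\top z\big)\ge\min_{\|y\|\le K}\big(\psi(y)+y^\top z\big)-\eta=\max_{\mathcal T}\pi_z-\eta .$$

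Let $T^z$ maximize $\pi_z$ on $\mathcal T_z$. By (12),
$$w(T^z)\ge\pi_z(T^z)\ge\frac{g(Y)}{32N}-3\eta\tag{13}$$
for all admissible $Y$ and $N$. The choice $Y=X$ shows that
$$\|A(D(T^z))-z\|\le\frac{2M+3\eta}{K}\le\frac{\xi}{\sqrt k}.$$
Hence, for every $y\in\mathbb R^k$,
$$\max_z\ y^\top A(D(T^z))\ge\xi\|y\|_\infty-\frac\xi{\sqrt k}\|y\|_2\ge0 .$$
No hyperplane strictly separates the origin from the points $A(D(T^z))$, so it lies in their convex hull.

Now maximize $w$ over the convex combinations of all collected atoms, subject to $A(D(T))=0$. This is a linear program with $k+1$ equations and $O(k^3\Lambda)$ variables. We have just seen that it is feasible, and by (13) its value is at least $g(Y)/(32N)-3\eta$. An optimal basic solution $T$ has ranks $r_s=\operatorname{rank}T_s$ with $\sum_sr_s\le k+1$. In total, we have computed $2k\cdot O(k^2\Lambda)\cdot|\Gamma|=O(k^3\Lambda^3)$ extreme eigenvectors.

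**The dimension of the working space.** We apply the rank reduction of Barvinok (1995) and Pataki (1998). Suppose that $\sum_sr_s(r_s+1)/2>k+1$. Then there is a non-zero tuple $\Xi$ of symmetric matrices with
$$\operatorname{range}\Xi_s\subseteq\operatorname{range}T_s,\qquad A(D(\Xi))=0,\qquad\sum_s\langle W_s,\Xi_s\rangle=0 .$$
Choose its sign so that $w(\Xi)\ge0$. Some $\Xi_s$ has a negative eigenvalue, because all $W_s$ are positive definite. Moving from $T$ along $\Xi$ as far as $\mathcal T$ permits lowers $\sum_sr_s$ and does not lower $w$.

After at most $k+1$ such moves, $\sum_sr_s^2\le2k+2$. By the Cauchy–Schwarz inequality,
$$\sum_sr_s\le\min\big\{k+1,\ (2J+1)\sqrt{2k+2}\big\}.$$
Let $V=\operatorname{range}D(T)$ and $U=\sum_s\operatorname{range}T_s$. Then $V\subseteq U+\hat XU$ and $V+\operatorname{range}X\subseteq U+\operatorname{range}X$, which gives the dimension bounds. Lemma 5 shows that $\sigma_L(X|V)\ge w(T)$, and (3) follows. ∎

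### 3.5 Proof of the 4th Statement in Theorem 3

The instance couples $k+1$ plane rotations whose angles have very different orders of magnitude. Each rotation requires rank two, and the differences of scale prevent the rotations from sharing directions.

Let $p=k+1$ and $a_i=\theta^{2i}$ for $i=1,\dots,p$. Write the leading principal submatrix of order $2p$ of $X$ as
$$\begin{pmatrix}P&C\\C^\top&Q\end{pmatrix},$$
with blocks of order $p$. The $k$ equations are
$$C_{11}/a_1=C_{22}/a_2=\dots=C_{pp}/a_p,$$
and we denote the common value by $t(X)$. Let $X^*$ have $P=\mathrm{Id}$ and zeros elsewhere. For $\nu\in\{0,1\}$, put
$$f(X)=\sum_{i=1}^p\frac{(1-P_{ii})+Q_{ii}}{a_i^2}+\frac\nu2\|X-X^*\|^2 .$$
Every term is non-negative on $\mathbb B$, so $X^*$ is optimal with value $0$.

Let $X^0$ consist of the blocks
$$\begin{pmatrix}1-2a_i^2&a_i\\a_i&2a_i^2\end{pmatrix}$$
in the rows and columns $i$ and $p+i$, with zeros elsewhere. Each block has trace $1$ and determinant $a_i^2(1-4a_i^2)\ge0$. Thus $X^0$ is feasible, $t(X^0)=1$, and $4p\le\Delta_0\le5p$. We set $\varepsilon=p/2$.

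For feasible $X$, the principal minors of order two of $X$ and $\mathrm{Id}-X$ give
$$C_{ij}^2\le\min\{1-P_{ii},\,Q_{jj}\},\quad Q_{ij}^2\le Q_{ii}Q_{jj},\quad(\mathrm{Id}-P)_{ij}^2\le(1-P_{ii})(1-P_{jj}).\tag{14}$$
In particular, $f(X)\ge2p\,t(X)^2$. So every solution within $\varepsilon$ of optimality has $|t(X)|\le1/2$.

Every member $X$ of the sequence satisfies $f(X)\le5p$. Hence $1-P_{ii}$ and $Q_{ii}$ are at most $5pa_i^2$, and (14) yields
$$|C_{ij}|\le\sqrt{5p}\,\min\{a_i,a_j\},\qquad|Q_{ij}|\le5p\,a_ia_j,\qquad |(\mathrm{Id}-P)_{ij}|\le5p\,a_ia_j .$$
Multiply the leading submatrix of $X-X^*$ on both sides by $\operatorname{diag}(a_1,\dots,a_p,a_1,\dots,a_p)^{-1/2}$. The result has the form
$$t(X)\begin{pmatrix}0&\mathrm{Id}\\ \mathrm{Id}&0\end{pmatrix}+E(X),$$
where all entries of $E(X)$ are at most $5p\theta$ in absolute value. The spectral norm of $E(X)$ is therefore at most $10p^2\theta$.

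For consecutive members $X$ and $X'$, the difference of these scaled matrices has rank at most $2p-1$. It therefore annihilates a unit vector. Since the displayed block matrix is orthogonal,
$$|t(X')-t(X)|\le20p^2\theta .$$
The value of $t$ has to drop from $1$ to at most $1/2$, which takes at least $1/(40p^2\theta)$ steps. ∎

If we multiply $f$ by $a_p^2$, the coefficients of its linear part become at most $1$ in absolute value, and $\varepsilon$ becomes $p\theta^{4p}/2$. For fixed $k$, the lower bound then reads $\Omega(\varepsilon^{-1/(4k+4)})$. So rank $2k+1$ does not admit a bound polynomial in $\log(1/\varepsilon)$ either.

### 3.6 Instances with Optimal Solutions of Low Rank

Inequality (3) depends on the rank of $X+Y$ rather than on $m$. To profit from this, we keep the rank of the iterates small, which also saves memory. The factor $\kappa^2$ in the rank budget below is familiar from hard thresholding methods (Jain et al., 2014). Plain truncation would violate the equations, so we use a different device.

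Let $Z$ be feasible and of rank at least $2k+2$. Let $\lambda_1,\dots,\lambda_{2k+2}$ be its smallest positive eigenvalues, with orthonormal eigenvectors $v_i$. If they are all at most $1/2$, the following *purge* is applicable. Put $D_t=\sum_it_i\lambda_iv_iv_i^\top$, and compute a vertex of the polytope
$$\{t\in[-1,1]^{2k+2}:\ A(D_t)=0,\ \langle\nabla f(Z),D_t\rangle=0\}.$$
At least $k+1$ components of the vertex equal $\pm1$. After a change of sign if necessary, at least $(k+1)/2$ of them equal $-1$. The purge replaces $Z$ by $Z+D_t$. This is a feasible update of rank at most $2k+2$, and it lowers the rank by at least $(k+1)/2$.

A *round* starting at $X$ proceeds as follows.

1. Perform one iteration with the working space of Statement 3, using $L=L_{max}$ and $\eta$ from (6). Call the result $X'$.
2. Try two successive purges on $X'$. If both are applicable and the result has cost at most $(f(X)+f(X'))/2$, keep it. Otherwise keep $X'$.

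The algorithm needs to know neither $\mu$ nor the rank of a solution.

**Theorem 7** *Consider an instance with $h=0$, $\rho$-regular equations and quadratic growth. Assume that the trace is constant on the feasible region, and that all optimal solutions have rank at most $r$, where $r\ge1$. Put*
$$\bar r=\max\{\operatorname{rank}X^0,\ 2^{15}\kappa^2(k+1)r\}.$$
*Then $\lceil1024\,\kappa\bar r\ln(\Delta_0/\varepsilon)\rceil$ rounds suffice to come within $\varepsilon$ of optimality. Until then, all iterates are feasible and have rank at most $\bar r+k+1$.*

**Proof** Consider a round starting at $X$ with $\operatorname{rank}X\le\bar r$ and $\Delta=f(X)-F^*>\varepsilon$. The point $Y$ in (5) satisfies $g(Y)\ge\max\{\varepsilon',\Delta/(4\kappa)\}$. It lies between $X$ and an optimal solution, so (3) applies with $N=\min\{m,2\bar r\}$. By (2) and (6),
$$f(X)-f(X')\ge\frac{g(Y)}{64N}\ge\frac\Delta{512\,\kappa\bar r}.\tag{15}$$
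The round retains at least half of this gain. Statement 3 also gives $\operatorname{rank}X'\le\operatorname{rank}X+k+1$. It remains to show that the round ends with rank at most $\bar r$.

This is clear if $\operatorname{rank}X'\le\bar r$, so assume the opposite. We show that both purges are applicable and that their result is kept. They then remove at least $k+1$ from the rank, which suffices.

Let $Z$ be the input of either purge, so that $\operatorname{rank}Z\ge\bar r-2k-2$. Let $\lambda$ be the largest of its $2k+2$ smallest positive eigenvalues. Apart from the $r$ largest eigenvalues of $Z$, at least $\bar r-4k-3-r\ge\bar r/2$ eigenvalues are at least $\lambda$.

Let $Z^*$ be an optimal solution nearest to $Z$, and let $\Pi$ be the orthogonal projection onto its range. The sum of the $r$ largest eigenvalues of $Z$ is at least $\operatorname{tr}\Pi Z$. Furthermore, $\operatorname{tr}Z=\operatorname{tr}Z^*=\operatorname{tr}\Pi Z^*\le r$. It follows that
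$$\frac{\bar r}2\,\lambda\le\operatorname{tr}\Pi(Z^*-Z)\le\min\{r,\ \sqrt r\,d(Z)\}.$$
The first bound gives $\lambda\le1/2$, so the purge is applicable. By the second bound, (2) and quadratic growth, the purge raises the cost by at most
$$L_{max}(k+1)\lambda^2\le\omega\,(f(Z)-F^*),\qquad\text{where }\ \omega=\frac{8\kappa(k+1)r}{\bar r^2}\le1 .$$
The two purges together raise it by at most
$$\big((1+\omega)^2-1\big)\Delta\le3\omega\Delta\le\frac{\Delta}{1024\,\kappa\bar r},$$
by the choice of $\bar r$. In view of (15), their result is kept. ∎

In this setting the iterates can be stored in $O(m\bar r)$ numbers. Their spectral decompositions, which Statement 3 requires, reduce to eigenproblems of order $O(\bar r)$. The total number of large eigenvector computations depends on $m$ only through the logarithm $\Lambda$.

## 4. Conclusions and Open Problems

The rate certifying approach does not depend on the feasible region being a polytope. For matrix boxes and convex trace functions, the fraction $1/m$ is unchanged, and the only price is that the size $k+1$ of the working set doubles. This doubling is unavoidable for every $k$. Lemma 4 is independent of the algorithm and may help to transfer other results on coordinate descent to matrices.

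Three questions remain open. Our selection by extreme eigenvectors covers $h=0$, and it would be useful to extend it to all convex $h$. We have counted eigenvector computations but have not bounded the matrix-vector products they require, which depend on spectral gaps. Finally, we do not know the best dependence on $\kappa$ and $k$ in Theorem 7.

## References

Z. Allen-Zhu, E. Hazan, W. Hu, and Y. Li. Linear convergence of a Frank-Wolfe type algorithm over trace-norm balls. In *Advances in Neural Information Processing Systems 30*, 2017.

A. I. Barvinok. Problems of distance geometry and convex properties of quadratic maps. *Discrete & Computational Geometry*, 13:189–202, 1995.

S. Bubeck. Convex optimization: Algorithms and complexity. *Foundations and Trends in Machine Learning*, 8(3–4):231–357, 2015.

L. Ding and B. Grimmer. Revisiting spectral bundle methods: Primal-dual (sub)linear convergence rates. *SIAM Journal on Optimization*, 33(2), 2023.

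J. Dunn. Rates of convergence for conditional gradient algorithms near singular and nonsingular extremals. *SIAM Journal on Control and Optimization*, 17(2):187–211, 1979.

D. Garber. A randomized linearly convergent Frank-Wolfe-type method for smooth convex minimization over the spectrahedron. arXiv:2503.01441, 2025.

D. Garber. Linear convergence of a Frank-Wolfe-type method over the spectrahedron without strict complementarity. arXiv:2608.09569, 2026.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

E. Hazan. Sparse approximate solutions to semidefinite programs. In *Proceedings of LATIN*, pages 306–316, 2008.

D. Hush and C. Scovel. Polynomial-time decomposition algorithms for support vector machines. *Machine Learning*, 51(1):51–71, 2003.

P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. In *Advances in Neural Information Processing Systems 27*, 2014.

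N. List and H. U. Simon. General polynomial time decomposition algorithms. *Journal of Machine Learning Research*, 8:303–321, 2007.

E. Osuna, R. Freund, and F. Girosi. Training support vector machines: An application to face detection. In *Proceedings of CVPR*, pages 130–136, 1997.

G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Mathematics of Operations Research*, 23(2):339–358, 1998.

J. C. Platt. Fast training of support vector machines using sequential minimal optimization. In *Advances in Kernel Methods*, pages 185–208. MIT Press, 1998.

H. Qi, H. Wang, and L. Zhang. Rank-adaptive and linearly convergent Frank–Wolfe method over spectrahedron via nonconvex oracle. arXiv:2609.08522, 2026.

A. V. Ramesh, A. Mishkin, M. Schmidt, Y. Zhou, J. W. Lavington, and J. She. Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm. arXiv:2307.01169, 2023.

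R. T. Rockafellar. The elementary vectors of a subspace of $\mathbb R^N$. In *Combinatorial Mathematics and its Applications*, pages 104–127. University of North Carolina Press, 1969.

T. Tang and K.-C. Toh. A feasible method for general convex low-rank SDP problems. arXiv:2312.07908, 2023.

P. Tseng and S. Yun. Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization. *Journal of Optimization Theory and Applications*, 140:513–535, 2009.

P.-W. Wang, W.-C. Chang, and J. Z. Kolter. The Mixing method: Low-rank coordinate descent for semidefinite programming with diagonal constraints. arXiv:1706.00476, 2017.

Z. Wen, D. Goldfarb, and K. Scheinberg. Block coordinate descent methods for semidefinite programming. In *Handbook on Semidefinite, Conic and Polynomial Optimization*. Springer, 2012.

A. Yurtsever, O. Fercoq, and V. Cevher. A conditional-gradient-based augmented Lagrangian framework. In *Proceedings of the 36th International Conference on Machine Learning*, 2019.
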